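\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{note}{Note}
\newtheorem{example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\mvec}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\proofapp}{\begin{proof}See Appendix~\ref{sec:proofs}.\end{proof}}

\title{Fast variable projection for mosaic Hankel\\ low-rank approximation in weighted $2$-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
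\maketitle

\begin{abstract}
Low-rank approximation of $m\times n$ mosaic Hankel matrices with element-wise weights and fixed values is considered. Usevich and Markovsky evaluate the variable projection cost function, its gradient and an approximate Hessian in $O(m^2n)$ operations, and fast matrix multiplication with exponent $\omega$ lowers this to $O(m^{\omega-1}n)$. It is shown that these quantities, and also the exact Hessian, can be evaluated in $\Ot(m^{\omega/2}n+m^{\omega^2/2})$ operations whenever their algorithms apply. For arbitrary finite weights and almost all arguments the count is $\Ot(mn+m^\omega)$ and includes the Jacobian, which has at least $mn$ entries. For scalar Hankel matrices the cost function, gradient and Hessian then take $O((n+m^3)\log m)$ operations. The algorithms are deterministic, and the counts refer to exact arithmetic.
\end{abstract}

\section{Introduction}

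Let $m_1,\dots,m_q$ and $n_1,\dots,n_N$ be positive integers with sums $m$ and $n$. The \emph{mosaic Hankel structure} sends a vector $p$, composed of subvectors $p^{(k,l)}\in\bbR^{m_k+n_l-1}$, to the $m\times n$ matrix $\HH(p)$ whose block in position $(k,l)$ is
\begin{equation}
\big[\,p^{(k,l)}_{i+j-1}\,\big]_{i=1,\dots,m_k;\ j=1,\dots,n_l}.
\tag{$\HH$}
\end{equation}
The $q$ block rows are called \emph{layers}, and the $N$ block columns are called \emph{stripes}.

\begin{problem}[Mosaic Hankel low-rank approximation]\label{prob}
For data $p$, a weight matrix $W$ and a rank reduction $1\le d<m$,
\begin{equation}
\underset{\ph}{\text{minimize}}\ \ (p-\ph)^\top W(p-\ph)
\quad\text{subject to}\quad \rank\HH(\ph)\le m-d.
\tag{SLRA}
\end{equation}
\end{problem}

We admit the weights of the main theorem of Usevich and Markovsky \cite[Theorem~1]{UM}:
\begin{itemize}
\item $W$ is positive definite, or diagonal with entries in $(0,\infty]$, where an infinite weight fixes the corresponding value and has inverse $0$;
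\item $C:=W^{-1}$ is block diagonal, with one block $C^{(k,l)}$ for each $p^{(k,l)}$, and $C^{(k,l)}_{t,t'}=0$ for $|t-t'|\ge b_k$.
\end{itemize}
The principal case is that of \emph{element-wise weights}, $b_1=\dots=b_q=1$. In system identification, $q$ counts the measured variables, $m$ reflects the order of the model, and $n$ the length of the records. Accordingly, $d$, $q$ and $b:=\max_k b_k$ are constants in this paper, while $m$, $n$ and $N$ may grow.

\subsection{Variable projection and earlier algorithms}

For $R\in\bbR^{d\times m}$, define $G=G(R)$ by $Gx=\mvec(R\HH(x))$. (In \cite{UM} a factor of $C$ is absorbed into $G$.) Variable projection \cite{GP} replaces Problem~\ref{prob} by minimization, over full row rank matrices $R$, of the weighted squared distance $f(R)$ from $p$ to $\ker G(R)$. If $\Gamma:=GCG^\top$ is nonsingular, then $f$ and the nearest point are given by \cite[Section~3]{UM}
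\begin{equation}
y:=\Gamma^{-1}Gp,\qquad f(R)=y^\top Gp,\qquad \ph=p-CG^\top y.
\label{eq:f}\tag{$f$}
\end{equation}
Like the algorithms of \cite{UM}, ours assume that $\Gamma$ is nonsingular, and hence positive definite.

The main theorem of \cite{UM} states that $\Gamma$ is block banded, with block bandwidth
\[
\mu:=\max_k\,(m_k+b_k-1)=\Theta(m).
\]
Banded Cholesky factorization then yields $f$, its gradient and a Gauss--Newton approximation of its Hessian in $O(m^2n)$ operations \cite[Theorems~2 and~3]{UM}. If the weights are constant on each block, $\Gamma$ is block Toeplitz on each stripe, and $f$ and its gradient cost $O(mn)$ \cite[Theorem~4]{UM}. Superfast Toeplitz solvers also apply in that special case, but general weights destroy the structure on which they rely.

For scalar Hankel matrices, Zvonarev and Golyandina \cite{ZG} developed a more stable iteration. With diagonal weights it costs $O(m^2n+mn\log n)$ per step. Further methods are surveyed in \cite{GU}.

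The exponent of $m$ can be reduced by a standard device. Fix $\omega\in(2,3]$ such that $h\times h$ matrices can be multiplied in $O(h^\omega)$ operations. Nonsingular matrices can then be inverted at the same cost \cite{BH}. Viewing $\Gamma$ as block tridiagonal with blocks of order $d\mu$ gives the complexity $O(m^{\omega-1}n)$ for $n\ge m$. Every $\omega>9/4$ is now known to be admissible \cite{OpenAI,Pass}, so this is $O(m^{5/4+\varepsilon}n)$. We know of no better earlier bound that is linear in $n$, allows general element-wise weights, and is independent of the conditioning of $\Gamma$.

\subsection{Main results and composition of the paper}

Table~\ref{tab} compares these bounds with ours. All the new bounds include the exact Hessian. The first holds for every weight matrix admitted above and every $R$ with nonsingular $\Gamma$. The second also includes the Jacobian of $\ph$. For $n\ge m^{\omega-1}$ it equals the size of that matrix up to a logarithmic factor, and is in this sense optimal.

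\begin{table}[htb]
\centering
\begin{tabular}{llll}
\hline
 & general $\omega$ & $\omega=3$ & $\omega\downarrow 9/4$\\
\hline
banded elimination \cite{UM,BH} & $m^{\omega-1}n$ & $m^2n$ & $m^{5/4+\varepsilon}n$\\
all inputs (Theorem~\ref{thm:main}) & $m^{\omega/2}n$ & $m^{3/2}n$ & $m^{9/8+\varepsilon}n$\\
almost all $R$ (Theorem~\ref{thm:main}) & $mn$ & $mn$ & $mn$\\
scalar Hankel, almost all $R$ (Theorem~\ref{thm:scalar}) & $n$ & $n$ & $n$\\
\hline
\end{tabular}
\caption{Operation counts for $n\ge Nm$, without logarithmic factors and terms independent of $n$. The last two rows refer to arbitrary finite element-wise weights.}\label{tab}
\end{table}

Several tools are classical. Reduction of a banded system to a small one by forward recursion is the marching method \cite{BR}. Acceleration of such recursions by the fast Fourier transform (FFT) is known as online or relaxed convolution \cite{HLS,vdH}. Simultaneous inversion is due to Montgomery \cite{Mont}, and its tree form for scalars appears in \cite[Section~2.5.1]{BZ}. Elimination with separators is one-way dissection \cite{George}.

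We add two observations. First, the optimality conditions for $\ph$ admit a fast marching scheme for arbitrary weights and unequal layer heights, in which each breakdown adds only $O(1)$ unknowns to the small system. Second, the tree form of Montgomery's method preserves fast matrix--vector products, so that many small systems can be inverted at nearly quadratic amortized cost.

Section~\ref{sec:der} expresses the derivatives of $f$ in a suitable form. Section~\ref{sec:march} describes the marching scheme, and Section~\ref{sec:alg} the evaluation algorithm. Section~\ref{sec:main} contains the two theorems. Section~\ref{sec:defect} bounds the number of breakdowns and discusses accuracy. The longer proofs are collected in Appendix~\ref{sec:proofs}.

\subsection{Notation}

We count real arithmetic operations and tests for zero. Implied constants depend only on $d$, $q$, $b$, $\omega$ and on constants implied in the hypotheses. Logarithms are binary, and $\Ot$ hides powers of $\log m$. We write $i:j$ for $\{i,\dots,j\}$ and $a_+$ for $\max(a,0)$.

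The rows of $G$ and $\Gamma$ come in groups of $d$, one group for each column of $\HH$. An \emph{interval} $\cI$ is a set of consecutive columns within one stripe, and subscripts such as $X_\cI$ and $\Gamma_{\cI\cI}$ select the corresponding groups. Put
\[
\tau(\nu):=(\nu+m)\log^2 m.
\]
A matrix is \emph{$\nu$-fast} if it is given implicitly in such a way that both it and its transpose can be applied to a vector in $O(\tau(\nu))$ operations. Submatrices, and sums or products of a bounded number of $\nu$-fast matrices, are $\nu$-fast.

By the FFT, a convolution of vectors of lengths $\nu$ and $g$ costs $O((\nu+g)\log 2g)$ \cite{GG}. The same bound holds for products with $\nu\times g$ Toeplitz or Hankel matrices and their transposes.

\section{Cost function and derivatives}\label{sec:der}

The matrix $G(H)$ is linear in $H\in\bbR^{d\times m}$. We can therefore define matrices with $dm$ columns by
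\begin{equation}
\begin{gathered}
E\mvec H=G(H)^\top y,\qquad F\mvec H=G(H)\ph,\qquad F_0\mvec H=G(H)p,\\
Q:=GCE,\qquad Z:=F-Q,\qquad J:=E+G^\top\Gamma^{-1}Z.
\end{gathered}
\tag{$E,F$}
\end{equation}
Derivatives are taken with respect to $\mvec R$. The first-order formulas below restate those of \cite[Section~4]{UM}, and the Hessian follows by one more differentiation.

\begin{proposition}\label{prop:der}
The Jacobian of $G^\top y$ is $J$, the Jacobian of $\ph$ is $-CJ$, and
\[
\nabla f=2E^\top\ph,\qquad
\nabla^2f=2\big(Z^\top\Gamma^{-1}Z-E^\top CE\big).
\]
The two Gauss--Newton matrices of \cite{UM}, built from the Jacobian of the correction and from the pseudo-Jacobian, are respectively
\[
2\big(E^\top CE+F^\top\Gamma^{-1}F-Q^\top\Gamma^{-1}Q\big)
\quad\text{and}\quad
\tfrac12(F_0+Z)^\top\Gamma^{-1}(F_0+Z).
\]
\end{proposition}
\proofapp

Thus all three second-order matrices can be read off from $E^\top CE$ and $X^\top\Gamma^{-1}X$, where
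\[
X:=\begin{bmatrix}F_0&F&Q\end{bmatrix}.
\]

The matrices $G$, $C$ and $\Gamma$ are block diagonal with respect to the stripes. Within one stripe we drop the index $l$. Put $\ell_k:=m_k-1$, and let $R^{(k)}=[\,r_{k,0}\ \cdots\ r_{k,\ell_k}]$ be the part of $R$ that multiplies layer $k$. Then
\begin{equation}
(Gx)_i=\sum_{k}\sum_{a=0}^{\ell_k}r_{k,a}\,x^{(k)}_{i+a},\qquad
(G^\top u)^{(k)}_t=\sum_{a=0}^{\ell_k}r_{k,a}^\top\,u_{t-a},
\label{eq:G}\tag{$G$}
\end{equation}
where entries with indices out of range are zero.

\begin{lemma}[Restriction to an interval]\label{lem:local}
For an interval $\cI$, the matrix $\Gamma_{\cI\cI}$ is the $\Gamma$ matrix of a stripe with $|\cI|$ columns, the same $R$, and the principal submatrices of the $C^{(k)}$ on the indices $\min\cI:(\max\cI+\ell_k)$. It is $|\cI|$-fast. Once $y$ and $\ph$ are known, $X_\cI$ is $|\cI|$-fast and the part of $E$ belonging to stripe $l$ is $n_l$-fast.
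\end{lemma}
\begin{proof}
By \eqref{eq:G}, $G_\cI$ involves only the stated samples and consists of $O(1)$ convolutions with vectors of length at most $m$. The matrix $C$ has $O(1)$ nonzero diagonals. This proves the claims on $\Gamma_{\cI\cI}$. Substituting $H$ for $R$ in \eqref{eq:G} shows that, within a stripe, $E$, $F$ and $F_0$ consist of $O(1)$ Toeplitz or Hankel blocks with at most $m$ columns, up to permutations. Finally, $Q_\cI=G_\cI CE$ involves only $O(|\cI|+m)$ consecutive rows of $E$ in each layer.
\end{proof}

\section{Reduction of $\Gamma$ to a small system}\label{sec:march}

In this section we consider one stripe, with $\nu$ columns.

\subsection{Pivots and the defect}

Layers with $C^{(k)}=0$ or $R^{(k)}=0$ do not contribute to $\Gamma$. Neither does a zero column at an end of $R^{(k)}$, which can be deleted together with one sample at the same end of layer $k$. We make these deletions, solely for the purpose of representing $\Gamma^{-1}$. Here $q$, $\ell_k$, $r_{k,a}$ and $C^{(k)}$ refer to what remains, while $m$, $\mu$ and $b$ keep their values.

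Put $\beta_k:=b_k-1$ and $e_k:=\ell_k+\beta_k<\mu$. Let $\lambda$ be the $d$-th largest of the $e_k$, counted with multiplicity, and let $\lambda=0$ if fewer than $d$ layers remain. For $i\in b:(\nu-\lambda)$ define the \emph{pivot}
\begin{equation}
P_i:=\begin{bmatrix}
\alpha_1&&&-\gamma_{1,i}\,r_{1,0}^\top\\
&\ddots&&\vdots\\
&&\alpha_q&-\gamma_{q,i}\,r_{q,0}^\top\\
r_{1,\ell_1}&\cdots&r_{q,\ell_q}&0
\end{bmatrix}\in\bbR^{(q+d)\times(q+d)},
\label{eq:P}\tag{$P_i$}
\end{equation}
where
\[
\alpha_k:=\begin{cases}1,&e_k\le\lambda,\\0,&e_k>\lambda,\end{cases}
\qquad
\gamma_{k,i}:=\begin{cases}C^{(k)}_{i+\lambda-\beta_k,\,i+\lambda},&e_k\ge\lambda,\\0,&e_k<\lambda.\end{cases}
\]
The \emph{defect} of the stripe is the number of singular pivots. It can be found in $O(\nu+m)$ operations. We denote the defect of stripe $l$ by $\delta_l$ and put $\delta:=\sum_l\delta_l$. Clearly $\delta_l\le n_l$ and $\delta\le n$.

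\begin{example}\label{ex:pivot}
Let $d=1$, let the weights $w^{(k)}_t$ be element-wise, and let all $\ell_k$ equal $\ell$. Then
\[
\det P_i=\sum_k r_{k,0}\,r_{k,\ell}\big/w^{(k)}_{i+\ell},
\]
which is the entry $\Gamma_{i,i+\ell}$ on the outermost diagonal of the band.
\end{example}

\subsection{A representation of the inverse}

\begin{lemma}[Marching]\label{lem:march}
Let a stripe with $\nu$ columns have nonsingular $\Gamma$ and $\delta'$ singular pivots. After $O(\nu+m)$ operations of preparation one has
\begin{equation}
\Gamma^{-1}=A_0+A_1S^{-1}A_2,
\label{eq:rep}\tag{$\Gamma^{-1}$}
\end{equation}
where $S$ is nonsingular of order $O(m+\delta')$, and $S$, $A_0$, $A_1$, $A_2$ are $\nu$-fast. This holds for any choice of $\lambda\in0:(\mu-1)$ in \eqref{eq:P}, with or without the deletions.
\end{lemma}
\proofapp

The order of $S$ depends on the length of the stripe only through the defect. No assumption is made on the positions of the singular pivots.

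\section{Evaluation algorithm}\label{sec:alg}

\subsection{Simultaneous inversion}

Inverting many matrices $S$ one by one would be too expensive. The next lemma lets them share the dense inversions.

\begin{lemma}[Simultaneous inversion]\label{lem:batch}
Let $S_1,S_2,\dots$ be finitely many nonsingular matrices of orders $h_j\le h$. Suppose that $S_j$ and $S_j^\top$ can be applied to a vector in $c_j\ge h_j$ operations. Then all entries of all the $S_j^{-1}$ can be computed in
\[
O\Big(h^\omega+\log(2h)\sum_jh_jc_j\Big)
\]
operations.
\end{lemma}
\begin{proof}
Border each $S_j$ by an identity block so that its order becomes a power of two $g<2h_j$. For each $g$, divide the matrices of order $g$ into full groups of $g$ matrices and at most one smaller group. Below, $c$ denotes the sum of the $c_j$ over a group.

The ordered product $\Pi$ of a group is formed in $O(gc)$ operations by applying its factors to the unit vectors. It is inverted in $O(g^\omega)$ operations. For a full group $c\ge g^2/2$, so that $g^\omega\le g^3\le2gc$. The inversions for the smaller groups cost $O(h^\omega)$ in total, since $g$ runs over distinct powers of two.

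Now write $\Pi=\Pi_1\Pi_2$, dividing the factors as evenly as possible. Then
\[
\Pi_1^{-1}=\Pi_2\,\Pi^{-1},\qquad \Pi_2^{-1}=\Pi^{-1}\,\Pi_1.
\]
We evaluate these products one factor at a time. The factors of $\Pi_2$ are applied to the columns of $\Pi^{-1}$, and the transposed factors of $\Pi_1$ to its rows. This costs $O(gc)$. Recursion on $\Pi_1$ and $\Pi_2$ reaches the individual inverses after at most $\log g$ levels, each of which costs $O(gc)$. Summation over the groups gives the bound.
\end{proof}

\subsection{Elimination with separators}

Fix an integer $D\ge\mu$, and scan each stripe from left to right. An \emph{interior interval} is extended until it contains $D$ indices of singular pivots or the stripe ends. The next $\mu$ columns, or all remaining columns if there are fewer, form a \emph{separator}. Then a new interior interval begins. There are at most
\[
\sigma:=\sum_l\lfloor\delta_l/D\rfloor\le\delta/D
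\]
separators and at most $N+\sigma$ interior intervals.

From now on $\cI$ runs over the interior intervals, and $\cB$ is the union of the separators. By \eqref{eq:G}, the $d\times d$ block $\Gamma_{ij}$ vanishes for $|i-j|\ge\mu$. Every part of the partition, except possibly the last in a stripe, has at least $\mu$ columns. Hence only adjacent parts are coupled, and the Schur complement
\begin{equation}
\Sigma:=\Gamma_{\cB\cB}-\sum_\cI\Gamma_{\cB\cI}\Gamma_{\cI\cI}^{-1}\Gamma_{\cI\cB}
\tag{$\Sigma$}
\end{equation}
is positive definite and block tridiagonal, with at most $\sigma$ diagonal blocks of order at most $d\mu$. For a right-hand side $Y$, put $\widetilde Y:=Y_\cB-\sum_\cI\Gamma_{\cB\cI}\Gamma_{\cI\cI}^{-1}Y_\cI$. Block elimination shows that $U=\Gamma^{-1}Y$ satisfies
\begin{align}
&U_\cB=\Sigma^{-1}\widetilde Y,\qquad
U_\cI=\Gamma_{\cI\cI}^{-1}(Y_\cI-\Gamma_{\cI\cB}U_\cB),
\label{eq:solve}\tag{SOLVE}\\
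&Y^\top\Gamma^{-1}Y=\sum_\cI Y_\cI^\top\Gamma_{\cI\cI}^{-1}Y_\cI+\widetilde Y^\top\Sigma^{-1}\widetilde Y.
\label{eq:gram}\tag{GRAM}
\end{align}

\begin{algorithm}[Cost function and derivatives]\label{alg}
Input: $p$, $C$, $R$, $D$.
\begin{enumerate}
\item Find the singular pivots and partition the stripes. Prepare the representation \eqref{eq:rep} of each $\Gamma_{\cI\cI}^{-1}$, and call its small matrix $S_\cI$.
\item Compute all the $S_\cI^{-1}$ together, by Lemma~\ref{lem:batch}.
\item Form $\Sigma$ and its block triangular factorization.
\item Compute $y$ by \eqref{eq:solve}, then $f$ and $\ph$ by \eqref{eq:f}, and $\nabla f=2E^\top\ph$.
\item Compute $E^\top CE$, and compute $X^\top\Gamma^{-1}X$ by \eqref{eq:gram}. Apply Proposition~\ref{prop:der}.
\end{enumerate}
Output: $f$, $\ph$, $\nabla f$, $\nabla^2f$ and both Gauss--Newton matrices.
\end{algorithm}

\begin{proposition}\label{prop:cost}
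For every $D\ge\mu$, Algorithm~\ref{alg} takes
\[
O\big((Dn+Nm^2)\log^2m\,\log(2D)+D^\omega+\sigma m^\omega\big)
\]
operations. If $D=O(m)$, the Jacobians $J$ and $-CJ$ are obtained within the same bound.
\end{proposition}
\proofapp

\section{Complexity of weighted mosaic Hankel variable projection}\label{sec:main}

\subsection{The main theorem}

We state the bounds for $n\ge Nm$, that is, for stripes of average width at least $m$. Without this assumption the same proof gives them with an additional term $O(Nm^2\log^3m)$.

\begin{theorem}\label{thm:main}
Let $\Gamma(R)$ be nonsingular and $n\ge Nm$.
\begin{enumerate}
\item For all admitted weights, including any pattern of fixed values, $f$, $\ph$, $\nabla f$, $\nabla^2f$ and both Gauss--Newton matrices can be computed in
\[
O\big(m^{\omega/2}\,n\log^3m+m^{\omega^2/2}\big)
\]
operations. More precisely, $O(Dn\log^3m+D^\omega)$ operations suffice, where
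\[
D=\max\big\{\mu,\ \big\lceil(\delta/n)^{1/2}m^{\omega/2}\big\rceil\big\}.
\]
\item If $\delta=O(m^{2-\omega}n)$ or $\max_l\delta_l=O(m)$, then these quantities and the Jacobian of $\ph$ can be computed in $O(mn\log^3m+m^\omega)$ operations.
\item If $\max_l\delta_l=O(m)$, then $f$, $\ph$ and $\nabla f$ can be computed in $O(mn\log^2m)$ operations, without fast matrix multiplication.
\end{enumerate}
For any given finite element-wise weights, the hypotheses of statements 2 and 3 hold for all such $R$ outside a proper algebraic subset of $\bbR^{d\times m}$.
\end{theorem}

\begin{proof}
1. For the stated $D$ we have $\sigma m^\omega\le\delta m^\omega/D\le Dn$. Since $\delta\le n$, also $D=O(m^{\omega/2})$ and $\log(2D)=O(\log m)$. Both bounds follow from Proposition~\ref{prop:cost}.

2. Under the first hypothesis take $D=\mu$, so that $\sigma m^\omega=O(\delta m^{\omega-1})=O(mn)$. Under the second take $D=\mu+\max_l\delta_l$, so that $\sigma=0$. In both cases $D=O(m)$, and Proposition~\ref{prop:cost} applies.

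3. Apply Lemma~\ref{lem:march} to each whole stripe. Computing $y$ on stripe $l$ then requires $O(1)$ products with $n_l$-fast matrices and the solution of one system $Su=v$ of order $O(m)$. In exact arithmetic, the conjugate gradient method solves a positive definite system of order $h$ in at most $h$ steps \cite{HS}. We apply it to $S^\top Su=S^\top v$, where a step costs $O(\tau(n_l))$. The total is $O(m\sum_l\tau(n_l))=O(mn\log^2m)$. By Lemma~\ref{lem:local}, the vectors $Gp$, $\ph$ and $\nabla f$ and the value $f$ cost a further $O(\sum_l\tau(n_l))$.

The last assertion follows from statements 1 and 3 of Proposition~\ref{prop:defect} below.
\end{proof}

\begin{note}[Short records]
The term $m^{\omega^2/2}$ can be reduced when it dominates. Take
\[
D=\max\big\{\mu,\ \big\lceil\min\{m^{\omega/2},(nm^\omega)^{1/(\omega+1)}\}\big\rceil\big\}
\]
in Proposition~\ref{prop:cost}. Then $D^\omega=O(nm^\omega/D)$, and the count for all inputs becomes
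\[
\Ot\big(m^{\omega/2}n+m^\omega(n/m)^{\omega/(\omega+1)}\big).
\]
This is smaller than $m^{\omega-1}n=m^\omega(n/m)$ by a power of $m$ as soon as $n\ge m^{1+\varepsilon}$.
\end{note}

\begin{note}
The structures $\Phi\HH(p)$, with $\Phi$ of full row rank, have cost function $f(R\Phi)$ \cite[Lemma~3]{UM}. Statements 1--3 extend to them by the chain rule. The defect is then taken at $R\Phi$, and $m$ remains the number of rows of $\HH$.
\end{note}

\subsection{Scalar Hankel matrices}

For a single Hankel block, the factor $m$ in front of $n$ can be removed altogether. The data and the weights are first compressed to polynomials of degree $O(m^2)$, in a way that preserves two derivatives of $f$.

\begin{theorem}\label{thm:scalar}
Let $q=N=d=1$, let the weights be element-wise and finite, and suppose that the first or the last entry of $R$ is nonzero. Then $f$, $\nabla f$ and $\nabla^2f$ can be computed in $O((n+m^3)\log m)$ operations.
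\end{theorem}
\proofapp

The proof works modulo the cube of the polynomial whose coefficients are the entries of $R$. This is a second-order counterpart of the description of the tangent space by the square of that polynomial \cite[Theorem~2.3]{ZG}. The weights are reduced modulo a composed product, computed as in \cite{BFSS}.

\section{Size of the defect and accuracy of computations}\label{sec:defect}

\subsection{Invertibility of the pivots}

Call layer $k$ \emph{active} in stripe $l$ if $C^{(k,l)}\ne0$. Let $\varphi_l$ be the total number of zeros on the $\beta_k$-th superdiagonals of the matrices $C^{(k,l)}$ of the active layers. For element-wise weights, $\varphi_l$ counts the fixed values in those blocks of stripe $l$ that are not entirely fixed.

\begin{proposition}\label{prop:defect}
Let the weights be given, and consider $R$ with nonsingular $\Gamma(R)$.
\begin{enumerate}
\item For $R$ outside a proper algebraic set, every stripe with at least $d$ active layers has $\delta_l\le\varphi_l$.
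\item If $d=1$, the weights are element-wise, and stripe $l$ has one active layer, then $\delta_l<m$ for every $R$.
\item If stripe $l$ has fewer than $d$ active layers, then $\delta_l<m$ for every $R$.
\end{enumerate}
\end{proposition}
\proofapp

By statement 2, the $\Ot(mn)$ bound for the cost function and gradient needs no genericity assumption for scalar Hankel matrices, or for output-error identification with one output. With several active layers, however, the defect can be proportional to $n$.

\begin{example}
Let $q=2$, $d=N=1$ and $m_1=m_2\ge2$. Fix both signals at every third instant, and give the other values unit weights. If $R$ has no zero entries, Example~\ref{ex:pivot} shows that every third pivot is singular. Nevertheless $\Gamma$ is nonsingular for almost all $R$, since it is diagonal and positive for the $R$ with $(Gx)_i=x^{(1)}_i+x^{(2)}_{i+1}$. Such inputs are covered by statement 1 of Theorem~\ref{thm:main}.
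\end{example}

\subsection{Accuracy}

The theorems concern operation counts, and no stability in floating-point arithmetic is claimed. Forward recursion can amplify rounding errors exponentially in the length of an interval, as is well known for marching methods \cite{BR}. The products in Lemma~\ref{lem:batch} and the polynomial remainders in Theorem~\ref{thm:scalar} can also be badly conditioned. At fixed precision, the methods of \cite{UM,ZG} should therefore be expected to be more accurate.

\section{Conclusions}

Banded elimination does not use the fact that every local piece of $\Gamma$ has a fast matrix--vector product, whatever the weights. This property lowers the cost per column of the variable projection function and its first two derivatives, for long records, from $O(m^{\omega-1})$ to $\Ot(m^{\omega/2})$ for all inputs. The cost is $\Ot(m)$ when few pivots are singular, and $O(\log m)$ in the scalar Hankel case of Theorem~\ref{thm:scalar}. We have not determined whether $\Ot(m)$ per column is attainable for every pattern of fixed values, or by a numerically stable method.

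\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:der}]
Let a dot denote the derivative in the direction $H$, and put $\eta=\mvec H$. Then $\dot G=G(H)$. Differentiation of $\Gamma y=Gp$ gives
\[
\Gamma\dot y=\dot Gp-\dot\Gamma y=\dot G(p-CG^\top y)-GC\dot G^\top y=Z\eta.
\]
Hence $G^\top y$ has derivative $J\eta$, and $\ph$ has derivative $-CJ\eta$. Next,
\[
\dot f=2y^\top\dot Gp-y^\top\dot\Gamma y=2y^\top\dot G\ph=2\eta^\top E^\top\ph.
\]
Since $\dot G$ does not depend on $R$, differentiation of $2y^\top\dot G\ph$ gives
\[
\tfrac12\ddot f=\eta^\top Z^\top\Gamma^{-1}F\eta-\eta^\top E^\top CJ\eta
=\eta^\top\big(Z^\top\Gamma^{-1}F-Q^\top\Gamma^{-1}Z-E^\top CE\big)\eta.
\]
As $F-Q=Z$, this is the quadratic form of the symmetric matrix $Z^\top\Gamma^{-1}Z-E^\top CE$.

The correction in \cite{UM} is $L^\top G^\top y$ for a constant matrix $L$ with $LL^\top=C$. Its Gauss--Newton matrix is $2J^\top CJ$, and
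\[
J^\top CJ=E^\top CE+(Z+Q)^\top\Gamma^{-1}(Z+Q)-Q^\top\Gamma^{-1}Q.
\]
With $\Gamma=L_\Gamma^\top L_\Gamma$, the pseudo-Jacobian by definition maps $\eta$ to $L_\Gamma^{-\top}(\dot Gp-\frac12\dot\Gamma y)$. This equals $\frac12L_\Gamma^{-\top}(F_0+Z)\eta$, which gives the last formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:march}]
The system $\Gamma u=v$ is equivalent to
\begin{equation}
K\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}0\\v\end{bmatrix},
\qquad
K:=\begin{bmatrix}\mathrm I&-CG^\top\\G&0\end{bmatrix}.
\tag{$K$}
\end{equation}
The matrix $K$ has order $(q+d)\nu+\sum_k\ell_k$, is $\nu$-fast, and satisfies $\det K=\det\Gamma\ne0$. Its equations are
\begin{align*}
(k,t):\quad& x^{(k)}_t-\sum_{|j|\le\beta_k}\sum_{a=0}^{\ell_k}C^{(k)}_{t,t+j}\,r_{k,a}^\top\,u_{t+j-a}=0,
&&t\in1:(\nu+\ell_k),\\
(i):\quad& \sum_k\sum_{a=0}^{\ell_k}r_{k,a}\,x^{(k)}_{i+a}=v_i,&&i\in1:\nu.
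\end{align*}

\emph{Step 1: a causal ordering.} Assign integer \emph{times} to the unknowns and the equations as follows:
\[
x^{(k)}_t\mapsto t-\ell_k,\qquad u_i\mapsto i-\lambda,\qquad
(k,t)\mapsto t+\beta_k-\min(e_k,\lambda),\qquad (i)\mapsto i.
\]
The \emph{lag} of a term is the time of its equation minus the time of its unknown. There are three kinds of terms:
\[
\begin{array}{lll}
\text{term}&\text{lag}&\text{lag zero if and only if}\\ \hline
x^{(k)}_{i+a}\text{ in }(i)&\ell_k-a&a=\ell_k\\
x^{(k)}_t\text{ in }(k,t)&(e_k-\lambda)_+&e_k\le\lambda\\
u_{t+j-a}\text{ in }(k,t)\quad&(\beta_k-j)+a+(\lambda-e_k)_+\quad&j=\beta_k,\ a=0,\ e_k\ge\lambda.
\end{array}
\]
All lags are nonnegative and smaller than $2\mu$.

Let $i\in b:(\nu-\lambda)$. The unknowns of time $i$ are the $x^{(k)}_{i+\ell_k}$ and $u_{i+\lambda}$. The equations of time $i$ are $(i)$ and the $(k,t)$ with $t=i-\beta_k+\min(e_k,\lambda)$. All of these exist, because $1\le t\le i+\ell_k$ and $i+\lambda\le\nu$. By the last column of the table, the coefficient matrix of these unknowns in these equations is $P_i$.

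\emph{Step 2: the small system.} Call a time $i\in b:(\nu-\lambda)$ \emph{regular} if $P_i$ is nonsingular. Let $T$ be the submatrix of $K$ formed by the equations and unknowns of regular times, ordered by time. By Step~1, $T$ is block lower triangular with nonsingular diagonal blocks. After permutations of rows and columns,
\[
K=\begin{bmatrix}T&K_{12}\\K_{21}&K_{22}\end{bmatrix},\qquad S:=K_{22}-K_{21}T^{-1}K_{12}.
\]
The matrix $S$ is nonsingular because $K$ and $T$ are. At least $\nu-\lambda-b+1-\delta'$ times are regular, so the order of $S$ is at most
\[
\sum_k\ell_k+(q+d)(\lambda+b-1+\delta')=O(m+\delta').
\]
Moreover,
\[
K^{-1}=\begin{bmatrix}T^{-1}&0\\0&0\end{bmatrix}
+\begin{bmatrix}-T^{-1}K_{12}\\\mathrm I\end{bmatrix}S^{-1}
\begin{bmatrix}-K_{21}T^{-1}&\mathrm I\end{bmatrix},
\]
where empty blocks are allowed. Selecting the rows of the unknowns $u$ and the columns of the equations $(i)$ gives \eqref{eq:rep}. The submatrices $K_{12}$, $K_{21}$ and $K_{22}$ are $\nu$-fast. It remains to show that $T^{-1}$ is $\nu$-fast.

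\emph{Step 3: fast substitution.} The preparation consists of testing the pivots and inverting the nonsingular ones.

Consider a submatrix of $T$ whose row times lie in one range of $g$ consecutive integers and whose column times lie in another. Restore the rows and columns of the irregular times in these ranges. By the displayed equations, the result consists, up to permutations, of $O(1)$ blocks of size at most $g\times g$. Each block is a sum of $O(1)$ products of a diagonal matrix and a Toeplitz matrix, with at most one product for each $j$. Hence the submatrix and its transpose can be applied in $O(g\log2g)$ operations, by padding the input with zeros and discarding the unwanted outputs.

To solve with the diagonal block of $T$ on $g$ consecutive times, where $g$ is a power of two, solve on the first half, subtract its contribution from the second half, and solve on the second half. The cost satisfies
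\[
\kappa(g)\le2\kappa(g/2)+O(g\log2g),\qquad \kappa(1)=O(1),
\]
so that $\kappa(g)=O(g\log^22g)$.

Now choose a power of two $g$ with $2\mu\le g<4\mu$, and cut the times into $O(1+\nu/m)$ windows of length $g$. Since all lags are smaller than $g$, the equations of a window involve only that window and the preceding one. Forward substitution over the windows solves a system with $T$ in $O(\tau(\nu))$ operations. The same procedure in reverse order, with transposed blocks, solves a system with $T^\top$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Each $\Gamma_{\cI\cI}$ is positive definite, and by Lemma~\ref{lem:local} it is the $\Gamma$ matrix of a shorter stripe. We apply Lemma~\ref{lem:march} to it with the layers and the value of $\lambda$ of the whole stripe. Its pivots are then the $P_i$ with $i\in(\min\cI+b-1):(\max\cI-\lambda)$. The number $\delta_\cI$ of singular ones is therefore at most $\min(D,|\cI|)$.

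Put $h_\cI:=m+\delta_\cI$ and $\tau_\cI:=\tau(|\cI|)$, so that $S_\cI$ has order $O(h_\cI)=O(D)$. Since $m=O(D)$ and $\sigma m=O(n)$,
\[
\sum_\cI h_\cI(|\cI|+m)\le(m+D)n+mn+(N+\sigma)m^2=O(Dn+Nm^2).
\]
Consequently
\begin{equation}
\sum_\cI h_\cI\tau_\cI+\sigma m\,\tau(\mu)+m\sum_l\tau(n_l)=O(\Lambda),
\qquad \Lambda:=(Dn+Nm^2)\log^2m.
\label{eq:sum}\tag{$\Lambda$}
\end{equation}

\emph{Steps 1 and 2.} Step 1 costs $O(n+Nm)$. By Lemma~\ref{lem:batch} and \eqref{eq:sum}, step 2 costs $O(\Lambda\log(2D)+D^\omega)$.

After step 2 the following fact is available.
\begin{itemize}
\item[$(*)$] If $Y$ is $|\cI|$-fast, with $d|\cI|$ rows and $O(m)$ columns, then $\Gamma_{\cI\cI}^{-1}Y$ and $Y^\top\Gamma_{\cI\cI}^{-1}Y$ can be formed in $O(h_\cI\tau_\cI)$ operations.
\end{itemize}
Indeed, $S_\cI^{-1}A_2Y$ is obtained by applying $Y^\top A_2^\top$ to the $O(h_\cI)$ transposed rows of $S_\cI^{-1}$. We apply $A_1$ to the $O(m)$ columns of the result and add $A_0Y$, which is formed from $O(m)$ unit vectors. This gives $\Gamma_{\cI\cI}^{-1}Y$, to whose columns we apply $Y^\top$. No product of two dense matrices occurs.

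\emph{Step 3.} Let $B_\cI$ consist of the $O(m)$ columns of $\Gamma_{\cI\cB}$ that belong to the separators adjacent to $\cI$. The other columns of $\Gamma_{\cI\cB}$ vanish. Lemma~\ref{lem:local}, applied to the union of $\cI$ and these separators, shows that $B_\cI$ is $|\cI|$-fast. Each diagonal block of $\Gamma_{\cB\cB}$ is formed from unit vectors in $O(m\tau(\mu))$ operations. Thus, by $(*)$ and \eqref{eq:sum}, $\Sigma$ is formed in $O(\Lambda)$ operations.

As $\Sigma$ is positive definite, block tridiagonal elimination does not break down. It uses $O(1)$ products and inversions of order $O(m)$ per separator, and costs $O(\sigma m^\omega)$. So does a solve with $O(m)$ right-hand sides.

\emph{Step 4.} By \eqref{eq:rep}, one product of $\Gamma_{\cI\cI}^{-1}$ with a vector costs $O(\tau_\cI+h_\cI^2)=O(h_\cI\tau_\cI)$. Hence \eqref{eq:solve} gives $y$ in $O(\Lambda+\sigma m^\omega)$ operations. The rest of this step takes $O(1)$ fast products per stripe.

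\emph{Step 5.} By Lemma~\ref{lem:local}, we may apply $(*)$ to $Y=[\,X_\cI\ \ B_\cI\,]$. This gives all the matrices $\Gamma_{\cI\cI}^{-1}X_\cI$, $X_\cI^\top\Gamma_{\cI\cI}^{-1}X_\cI$ and $B_\cI^\top\Gamma_{\cI\cI}^{-1}X_\cI$ in $O(\Lambda)$ operations. The matrices $X_\cB$ and $E^\top CE$ are formed from $O(m)$ unit vectors, one separator or stripe at a time, also in $O(\Lambda)$ operations. Now $\widetilde X$ is known, and $\Sigma^{-1}\widetilde X$ and $\widetilde X^\top\Sigma^{-1}\widetilde X$ cost $O(\sigma m^\omega)$. This proves the first assertion.

\emph{The Jacobians.} Let $D=O(m)$. In \eqref{eq:solve} with $Y=X$, only the terms $\Gamma_{\cI\cI}^{-1}\Gamma_{\cI\cB}U_\cB$ have not yet been computed. They are nonzero for at most $2\sigma$ intervals. By \eqref{eq:rep}, each requires $O(m)$ fast products and one product of $S_\cI^{-1}$ with a dense matrix, in which all dimensions are $O(m)$. Hence $\Gamma^{-1}X$, and with it $\Gamma^{-1}Z$, costs $O(\Lambda+\sigma m^\omega)$. Finally, $J$ and $-CJ$ are formed column by column in $O(\Lambda)$ operations.
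\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
We use three standard facts.
\begin{itemize}
\item Power series division to precision $g$ costs $O(g\log2g)$, and so does division with remainder for polynomials of degree $O(g)$ \cite[Chapter~9]{GG}. Working in blocks, one reduces a polynomial of degree $\nu$ modulo one of degree $g$ in $O((\nu+g)\log2g)$ operations.
\item The first $g$ power sums of the roots of a polynomial of degree at most $g$ can be computed in $O(g\log2g)$ operations. A monic real polynomial of degree $g$ can be recovered from them at the same cost \cite{BFSS}.
\item A straight-line program of length $s$ for a rational function yields one of length $O(s)$ for its gradient \cite{BS}.
\end{itemize}

Put $\ell=m-1$ and $R=[\,r_0\ \cdots\ r_\ell\,]$, and index the samples and weights by $t\in0:(n+\ell-1)$. Reversing time if necessary, we assume $r_\ell\ne0$. Let $\rho(z)=\sum_ar_az^a$, and let $z$ act on infinite sequences as the forward shift.

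\emph{Step 1: a second-order model.} Let $R'$ be near $R$, with polynomial $\rho_{R'}$, and let $u\in\bbR^\ell$. Denote by $x=x(u,R')$ the sequence with initial values $u$ that satisfies $\rho_{R'}x=0$. Truncations of these sequences make up $\ker G(R')$, so
\[
f(R')=\min_u\phi(u,R'),\qquad \phi:=\sum_tw_t(p_t-x_t)^2.
\]
Let $\xi(u,R')\in\bbR^{3\ell}$ consist of the first $3\ell$ terms of $x$. Divide $z^t$ by $\rho^3$, and denote the quotient by $\pi_t$ and the coefficient vector of the remainder by $v_t\in\bbR^{3\ell}$. Since $\rho_{R'}x=0$, we have $\rho^3x=(\rho-\rho_{R'})^3x$, and therefore
\[
x_t=v_t^\top\xi+\big(\pi_t\,(\rho-\rho_{R'})^3x\big)_0.
\]
The last term and its derivatives of order at most two vanish at $R'=R$. At every point $(u,R)$, the function $\phi$ thus has the same value, gradient and Hessian as
\[
\psi:=\sum_tw_tp_t^2-2c^\top\xi+\xi^\top M\xi,\qquad
c:=\sum_tw_tp_tv_t,\quad M:=\sum_tw_tv_tv_t^\top.
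\]
Here $c$ and $M$ do not depend on $(u,R')$.

\emph{Step 2: computation of $c$ and $M$.} The vector $c$ represents the remainder of $\sum_tw_tp_tz^t$ modulo $\rho^3$, and costs $O((n+m)\log m)$.

Let $A$ be the matrix of multiplication by $z$ modulo $\rho^3$, and let $w(z):=\sum_tw_tz^t$. Then $v_t=A^tv_0$ and
\[
\mvec M=w(A\otimes A)\,(v_0\otimes v_0).
\]
Let $\chi$ be the characteristic polynomial of $A\otimes A$, of degree $9\ell^2$. By the Cayley--Hamilton theorem we may replace $w$ by $\bar w:=w\bmod\chi$. The power sums of the roots of $\chi$ are $(\tr A^j)^2$, the squares of those of $\rho^3$. Hence $\chi$ costs $O(m^2\log m)$, and $\bar w$ costs $O((n+m^2)\log m)$.

Column $j$ of $M$ now represents the remainder of $\sum_{t<9\ell^2}\bar w_t(v_t)_jz^t$ modulo $\rho^3$. The sequence $t\mapsto(v_t)_j$ is annihilated by $\rho^3$, and its initial values form a unit vector. Its first $9\ell^2$ terms are therefore obtained by a power series division. Each column costs $O(m^2\log m)$, and $M$ costs $O(m^3\log m)$.

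\emph{Step 3: differentiation.} Given the constant term, $c$ and $M$, the function $\psi$ of $2\ell+1$ variables has a straight-line program of length $O(m^2)$, which divides only by the last entry of $R'$. Its gradient has such a program too. Differentiating that program in each variable gives the Hessian in $O(m^3)$ operations.

The quadratic $\psi(\cdot,R)=\phi(\cdot,R)$ is strictly convex, because the weights are positive and $x$ begins with $u$. Its minimizer $u^*$ is found from its gradient and Hessian at $u=0$ in $O(m^3)$ operations. The implicit function theorem, applied to $\phi_u=0$, gives
\[
f=\psi,\qquad\nabla f=\psi_R,\qquad
\nabla^2f=\psi_{RR}-\psi_{Ru}\psi_{uu}^{-1}\psi_{uR},
\]
where the right-hand sides are evaluated at $(u^*,R)$. They take another $O(m^3)$ operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
1. Exclude the matrices $R$ that have a zero entry. Then only inactive layers are deleted, $\lambda$ does not depend on $R$, and each $\det P_i$ is a fixed polynomial in $R$. For all but at most $\varphi_l$ indices $i$, we have $\gamma_{k,i}\ne0$ whenever $e_k\ge\lambda$. It suffices to show that for these $i$ the polynomial $\det P_i$ is not identically zero.

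By the definition of $\lambda$, there is a set $\cK$ of $d$ layers with
\[
\{k:e_k>\lambda\}\subseteq\cK\subseteq\{k:e_k\ge\lambda\}.
\]
Evaluate the formula \eqref{eq:P} at a point where the vectors $r_{k,0}=r_{k,\ell_k}$, $k\in\cK$, run through the unit vectors of $\bbR^d$, and where $R^{(k)}=0$ for $k\notin\cK$. Let $(\xi,\eta)\in\bbR^q\times\bbR^d$ be a null vector of $P_i$. The last $d$ rows give $\xi_k=0$ for $k\in\cK$. The rows $k\in\cK$ then give $\eta=0$. The other rows have $\alpha_k=1$ and give $\xi_k=0$. Thus $\det P_i\ne0$ at this point.

2. Nonsingularity of $\Gamma$ implies that the active layer has $R^{(k)}\ne0$. After the deletions, its coefficients satisfy $r_0r_\ell\ne0$ with $\ell<m$. By Example~\ref{ex:pivot}, $P_i$ is singular exactly when the value with index $i+\ell$ is fixed. The diagonal matrix $C^{(k)}$ has order $n_l+\ell$, and its rank is at least $n_l$ because $\Gamma$ is nonsingular. Hence at most $\ell$ of these values are fixed.

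3. The block of $\Gamma$ belonging to stripe $l$ has rank $dn_l$. This cannot exceed the number of samples in the active layers, which is less than $(d-1)n_l+m$. Hence $\delta_l\le n_l<m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{UM} K. Usevich, I. Markovsky, Variable projection for affinely structured low-rank approximation in weighted 2-norms, J. Comput. Appl. Math. 272 (2014) 430--448; arXiv:1211.3938.

\bibitem{GP} G. H. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (1973) 413--432.

\bibitem{ZG} N. Zvonarev, N. Golyandina, Image space projection for low-rank signal estimation: Modified Gauss--Newton method, arXiv:1803.01419.

\bibitem{GU} J. Gillard, K. Usevich, Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review, arXiv:2206.05103.

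\bibitem{BH} J. R. Bunch, J. E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, Math. Comp. 28 (1974) 231--236.

\bibitem{OpenAI} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, 2026, github.com/openai/math.

\bibitem{Pass} R. Pass, Matrix multiplication from polynomial packings: a constructive proof of $\omega\le9/4$, arXiv:2610.28627.

\bibitem{BR} R. E. Bank, D. J. Rose, Marching algorithms for elliptic boundary value problems. I: The constant coefficient case, SIAM J. Numer. Anal. 14 (1977) 792--829; R. E. Bank, II: The variable coefficient case, ibid., 950--970.

\bibitem{HLS} E. Hairer, C. Lubich, M. Schlichte, Fast numerical solution of nonlinear Volterra convolution equations, SIAM J. Sci. Stat. Comput. 6 (1985) 532--541.

\bibitem{vdH} J. van der Hoeven, Relax, but don't be too lazy, J. Symbolic Comput. 34 (2002) 479--542.

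\bibitem{Mont} P. L. Montgomery, Speeding the Pollard and elliptic curve methods of factorization, Math. Comp. 48 (1987) 243--264.

\bibitem{BZ} R. P. Brent, P. Zimmermann, Modern Computer Arithmetic, Cambridge University Press, 2010; arXiv:1004.4710.

\bibitem{George} A. George, An automatic one-way dissection algorithm for irregular finite element problems, SIAM J. Numer. Anal. 17 (1980) 740--751.

\bibitem{GG} J. von zur Gathen, J. Gerhard, Modern Computer Algebra, third ed., Cambridge University Press, 2013.

\bibitem{HS} M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409--436.

\bibitem{BFSS} A. Bostan, P. Flajolet, B. Salvy, \'E. Schost, Fast computation of special resultants, J. Symbolic Comput. 41 (2006) 1--29.

\bibitem{BS} W. Baur, V. Strassen, The complexity of partial derivatives, Theoret. Comput. Sci. 22 (1983) 317--330.

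\end{thebibliography}

\end{document}
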